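\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}

\title{\textbf{Spatial Autocorrelation Can Replace Smoothness of the Regression Functions in Covariate Testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric tests for a spatial covariate first regress out the nuisance covariates, and their level depends on the accuracy of that regression. For independent data, no test can have uniform level over all regression functions and also have power. We show that spatial autocorrelation can remove this obstacle. We consider stationary, exponentially mixing lattice data with bounded moments, in which the covariate and the response depend on the nuisance field site by site. The nuisance field is nondegenerate Gaussian or has sufficiently smooth two-site densities. We construct a test that pairs each residual with the covariate at neighboring sites only. It has asymptotic level $\alpha$ uniformly over all measurable regression functions. When the covariate is a strictly increasing transform of an independent latent Gaussian field, we obtain a dichotomy. If that field is autocorrelated, our test is consistent against every alternative. If it is white, no uniformly valid test has power against any. In the partially linear model with an autocorrelated covariate residual and positive spectral densities, the test detects effects of order $n^{-1/2}$ uniformly over the regression functions. For Gaussian errors we find the exact local power envelope of all uniformly valid tests, and the test attains it without knowing the spatial covariances.
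\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic task in spatial regression is to decide whether a covariate $x$ is related to a response $y$ once nuisance covariates $z$ are accounted for. Parametric tests require a model for the mean trend, the spatial correlation and the error distribution. \citet{Wi} seek a test that requires none of the three. They regress $y$ on $z$ by a method of the user's choice, and compare the association between the residuals and $x$ with its values after random shifts of $x$. They prove asymptotic exactness for the sample covariance when the residual field is independent of the covariate field.

That theorem leaves the mean trend untreated. If $x$ depends on $z$, any part of the trend that the fit misses can be correlated with $x$. For independent observations this difficulty cannot be overcome. \citet{SP} show that a test of conditional independence with uniform level has no power against any alternative, and \citet{RB} show that the partially linear model admits no rate of estimation without smoothness. Existing tests therefore assume smoothness \citep{Robinson,Kim,Chen}, accurate regressions \citep{SP}, or a known law of $x$ given $z$ \citep{Candes}. Recent tests for a single dependent realization also require accurate regressions \citep{WS,ShiShah}.

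In this manuscript, we show that spatial data can admit tests that independent data do not. A very irregular function of $z(s)$ behaves like a nugget effect. It can make $x$ and $y$ dependent at one site, but it contributes almost nothing to their dependence at two distinct sites, provided that the two-site laws of $z$ are regular. A real effect of an autocorrelated covariate is visible at neighboring sites as well. We therefore discard the unshifted statistic and build the test from short shifts alone.

We work with a sitewise model for stationary, exponentially mixing lattice fields with bounded moments and a regular nuisance field (Assumptions~\ref{a:window}--\ref{a:sieve}). We prove four results.
\begin{enumerate}
\item The proposed \emph{neighbor shift test} has uniform asymptotic level over all measurable regression functions, including nonadditive ones (Theorem~\ref{t:level}).
\item Let $x$ be, given $z$, a strictly increasing transform of an independent Gaussian field. The test is consistent against every alternative if that field is autocorrelated. Otherwise no uniformly valid test has power (Theorem~\ref{t:dich}).
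\item In the partially linear model with an autocorrelated covariate residual and positive spectral densities, the test has power at the rate $n^{-1/2}$, uniformly over the regression functions (Theorem~\ref{t:power}).
\item For Gaussian errors and fixed regression functions, no uniformly valid test has greater local power (Theorem~\ref{t:bound}). With white response errors, the fraction of the classical information that remains is the fraction of the variance of the covariate residual explained by leave-one-out kriging.
\end{enumerate}

Several ingredients are classical. Lagged variables have long served as instruments against white measurement error \citep{Reiersol,GH}, and spatial lags are standard instruments in spatial autoregression \citep{KP}. The smoothness of one regression can compensate for the roughness of the other in series estimation \citep{DN}. Our lower bounds adapt the device of hiding noise in a function of $z$ from the hardness proofs of \citet{SP} and \citet{Kim}. To our knowledge, it has not been shown before that a spatial lag removes the need for smooth regression functions, and the dichotomy and the power envelope are also new.

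Section~\ref{sec:back} gives the background, and Section~\ref{sec:methods} defines the test. Section~\ref{sec:theory} states the theoretical results, and Section~\ref{sec:examples} works out some consequences. Section~\ref{sec:disc} discusses the limitations. The proofs are in the supplementary material that follows.

\section{Background}
\label{sec:back}

\subsection{Nonparametric Spatial Regression}

We observe $y(s)\in\R$, $x(s)\in\R$ and $z(s)\in\R^p$ at the $n$ sites of a window $\W\subset\mathbb Z^d$. Distances on $\mathbb Z^d$ are in the maximum norm. The model is
\begin{equation}\label{model}
x(s)=G\{z(s),U(s)\},\qquad y(s)=F\{z(s),x(s),V(s)\}.
\end{equation}
Here $F$ and $G$ are unknown measurable functions, $U$ and $V$ are unobserved Euclidean-valued random fields, and $V$ is independent of $\xi=(z,U)$. The model includes nonparametric regression with additive spatial errors, heteroscedastic errors and discrete responses. We test
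\[
H_0:\quad y(0)\indep x(0)\mid z(0).
\]
In \eqref{model}, the law of $y(0)$ given $\xi$ depends only on $(z(0),x(0))$. Hence $H_0$ implies
\begin{equation}\label{lagnull}
y(0)\indep \xi\mid z(0).
\end{equation}

To study local power we use the partially linear model
\begin{equation}\label{plm}
x(s)=g\{z(s)\}+u(s),\qquad y(s)=\beta x(s)+f\{z(s)\}+\epsilon(s),
\end{equation}
where $z$, $U=u$ and $V=\epsilon$ are independent, and $u$ and $\epsilon$ are centered.

\subsection{Random Shift Tests}

Random shift tests compare a statistic computed from two aligned fields with replicates in which one field is translated \citep{LS,Mrk}. \citet{Harris} gives a version for time series that is conservative in finite samples. \citet{DM} and \citet{Wi} allow for nuisance covariates by replacing one field with fitted residuals. In these procedures the evidence comes from shift zero, and the other shifts supply the reference distribution. In ours the evidence comes from the nonzero shifts, and the reference distribution is normal.

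\section{Methods}
\label{sec:methods}

\subsection{Neighbor Shifts for Spatial Regression}

Choose integers $m=m_n$ and $b=b_n$ such that
\begin{equation}\label{tuning}
m\to\infty,\qquad b\ge\log^2n,\qquad \log m=o(\log b),\qquad \log b=o(\log n).
\end{equation}
One choice is $m=\lceil\log\log n\rceil$ and $b=\lceil\log^2n\rceil$. The set of shifts is $\Lambda=\{v\in\mathbb Z^d:0<|v|\le m\}$. Tile $\mathbb Z^d$ by a grid of cubes of side $b$, and call a cube a \emph{block} if its $m$-neighborhood lies in $\W$. Let $\W^\circ$ be the union of the blocks and $N=|\W^\circ|$. Sums over $s$, inner products $\langle\cdot,\cdot\rangle$ and the corresponding norm $\|\cdot\|$ refer to $\W^\circ$.

Partition $\R^p$ into \emph{cells} $Q$, and choose on each cell a finite-dimensional function space $\cS_Q$, such as polynomials of a fixed degree. Let $\cS_n$ consist of the functions whose restriction to each $Q$ lies in $\cS_Q$. As in the coding method of \citet{Besag}, we split $\W^\circ$ into its $b^d$ residue \emph{classes} modulo $b$. A \emph{stratum} is the set of sites of one class at which $z(s)$ lies in one cell $Q$. Let $P$ be the orthogonal projection on $\R^{\W^\circ}$ that fits $\cS_Q$ by least squares within each stratum, and put $M=I-P$.

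We also remove a coarse trend from the covariate. This step serves only to improve power. Let $R_j$ be the cubes of side $1/m$ that tile $[-m,m)^p$, and define
\begin{equation}\label{ghat}
\widehat g=\sum_j\widehat g_j1_{R_j},\qquad
\widehat g_j=\frac{N^{-1}\sum_sx(s)1\{z(s)\in R_j\}}{N^{-1}\sum_s1\{z(s)\in R_j\}+m^{-3p}},\qquad
\widetilde x(s)=x(s)-\widehat g\{z(s)\}.
\end{equation}
The residuals of the response and of the shifted covariate are
\begin{equation}\label{resid}
e=My,\qquad \widehat w_v=M\{\widetilde x(\cdot+v)\},\quad v\in\Lambda.
\end{equation}
The order of the operations matters. The covariate is shifted first, so its value at $s+v$ is regressed on $z(s)$.

\subsection{Test Statistics}

Write $\widehat{\mathbf w}(s)=(\widehat w_v(s))_{v\in\Lambda}$, and let $\widehat{\mathbf L}_B=\sum_{s\in B}e(s)\widehat{\mathbf w}(s)$ for each block $B$. Define
\[
\mathbf S=\frac1{\sqrt N}\sum_B\widehat{\mathbf L}_B,\qquad
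\widehat\Sigma=\frac1N\sum_B\widehat{\mathbf L}_B\widehat{\mathbf L}_B^\top,\qquad
\widehat{\bm\gamma}=\frac1N\sum_s(Mx)(s)\,\widehat{\mathbf w}(s).
\]
The matrix $\widehat\Sigma$ is a block variance estimator \citep{Carlstein}. The vector $\widehat{\bm\gamma}$ is the direction in which a linear effect of $x$ moves $\mathbf S$. We combine the shifts by a regularized form of the optimal weighting of \citet{Hansen}:
\begin{equation}\label{T}
T=\frac{\widehat{\bm\gamma}^\top(\widehat\Sigma+I/m)^{-1}\mathbf S}
{\{\widehat{\bm\gamma}^\top(\widehat\Sigma+I/m)^{-1}\widehat{\bm\gamma}+1/m\}^{1/2}}.
\end{equation}

To detect nonlinear effects we add Fourier moments, in the manner of \citet{Bierens}. Let $(k_j,h_j,v_j)_{j\ge1}$ list all triples in which $v_j\ne0$ is a shift and $k_j,h_j$ are sines or cosines of linear forms on $\R^{1+p}$ with rational coefficients. Order the list so that $|v_j|\le j$, and put
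\begin{equation}\label{D}
D=\max_{j\le m}N^{-1/2}\big|\big\langle Mk_j(y,z),\;Mh_j\{x(\cdot+v_j),z(\cdot+v_j)\}\big\rangle\big|.
\end{equation}
Let $\Phi$ be the standard normal distribution function and $t_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{algorithm}[htbp]
\caption{Neighbor shift test at level $\alpha\in(0,1/2)$}
\label{alg}
\begin{algorithmic}
\State Compute $\widetilde x$ from \eqref{ghat} and the residuals $e=My$.
\For{$v\in\Lambda$}
\State Shift $\widetilde x$ by $v$ and compute $\widehat w_v$ from \eqref{resid}.
\EndFor
\State Compute $T$ and $D$ from \eqref{T} and \eqref{D}.
\State \emph{One-sided test:} reject if $T>t_\alpha$.
\State \emph{Omnibus test:} reject if $|T|>t_{\alpha/2}$ or $D>b$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\label{sec:theory}

\subsection{Uniform Validity of the Test}

We use increasing-domain asymptotics with $d$ and $p$ fixed. The functions $F,G$ and the law of $\zeta=(z,U,V)$ may change with $n$. The positive constants $c,C,C_q$ may not.

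\begin{assumption}\label{a:window}
The proportion of sites of $\W$ within distance $n^c$ of its complement tends to zero.
\end{assumption}

\begin{assumption}\label{a:mix}
The field $\zeta$ is strictly stationary. For disjoint finite sets $A,A'\subset\mathbb Z^d$, the joint law of $(\zeta_A,\zeta_{A'})$ is within
\[
C(|A|+|A'|)^Ce^{-c\operatorname{dist}(A,A')}
\]
of the product of its marginals in total variation. For every integer $q\ge1$, $\E|x(0)|^q+\E|y(0)|^q\le C_q$.
\end{assumption}

\begin{assumption}\label{a:sieve}
There are at most $Cn^{1-c}$ cells. For each cell of positive probability, $\cS_Q$ has a basis of at most $C$ functions, each bounded by $C$, that is orthonormal under the law of $z(0)$ given $z(0)\in Q$. For every $v\ne0$ and every measurable $h$ with $\E h\{\xi(0)\}^4\le1$,
\begin{equation}\label{approx}
\inf_{\pi\in\cS_n}\big\|\E[h\{\xi(v)\}\mid z(0)]-\pi\{z(0)\}\big\|_{L^2}\le Cn^{-1/2-c}.
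\end{equation}
\end{assumption}

The functions $F$ and $G$ enter these assumptions only through the moment bounds. Those bounds hold automatically if $x$ and $y$ are replaced by $\arctan x$ and $\arctan y$, which does not change $H_0$. When $U$ is independent of $z$, it can be integrated out of \eqref{approx}, so Assumption~\ref{a:sieve} concerns the observed field $z$ alone. It is essential that \eqref{approx} is required only for $v\ne0$.

Call a stationary Gaussian field \emph{regular} if its mean is bounded by $C$, its covariances at lag $v$ are bounded by $Ce^{-c|v|}$, and its spectral density matrix is at least $cI$. A scalar Mat\'ern field sampled on a lattice is an example.

\begin{proposition}\label{p:suff}
Regular Gaussian fields satisfy the mixing bound in Assumption~\ref{a:mix}. Assumption~\ref{a:sieve} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Either $z$ is regular Gaussian and independent of $U$, or $(z,U)$ is regular Gaussian. Put $r=\lfloor p/2\rfloor+1$.
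\item[(b)] The field $z$ is independent of $U$, and $z(0)$ has a density on $[0,1]^p$ bounded away from zero and infinity. For some $r\in(p/2,\lfloor p/2\rfloor+1]$, the conditional density of $z(v)$ at $t'$ given $z(0)=t$ has H\"older norm of order $r$ in $t$ bounded uniformly in $t'$ and $v\ne0$.
\end{enumerate}
In both cases one may use polynomials of degree $\lfloor p/2\rfloor$ on cubes of side of order $n^{-a}$, where $1/(2r)<a<1/p$. The cubes tile $[-\log n,\log n]^p$ in case (a) and $[0,1]^p$ in case (b). The rest of $\R^p$ is one cell, on which constants are fitted.
\end{proposition}

\begin{definition}
Fix the windows and the spaces $\cS_n$. A sequence of laws of the form \eqref{model} is \emph{admissible} if Assumptions~\ref{a:window}--\ref{a:sieve} hold for all large $n$. The \emph{worst-case size} of a sequence of tests $\psi_n$ is the supremum of $\limsup_n\E\psi_n$ over all admissible sequences that satisfy $H_0$.
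\end{definition}

Worst-case size at most $\alpha$ is the same as uniform asymptotic level $\alpha$ over every class of null laws with given constants.

\begin{theorem}\label{t:level}
Both tests in Algorithm~\ref{alg} have worst-case size at most $\alpha$.
\end{theorem}

\subsection{Autocorrelation and Testability}

We say that $z$ has \emph{no ties} if $\PP\{z(v)=z(0)\}=0$ for all $v\ne0$. This holds in both cases of Proposition~\ref{p:suff}.

\begin{theorem}\label{t:dich}
Fix an admissible law under which $H_0$ is false. Suppose that $U$ is a nondegenerate real Gaussian field independent of $z$, and that $G(t,\cdot)$ is strictly increasing for every $t$.
\begin{enumerate}
\item[(a)] If $\Cov\{U(0),U(v)\}\ne0$ for some $v\ne0$, the omnibus test rejects with probability tending to one.
\item[(b)] If $\Cov\{U(0),U(v)\}=0$ for all $v\ne0$ and $z$ has no ties, then for every sequence of tests, $\limsup_n\E\psi_n$ is at most its worst-case size.
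\end{enumerate}
\end{theorem}

Part (b) is a spatial version of the known hardness result. Part (a) shows that correlation at a single lag, however weak, reverses it for every alternative.

\subsection{Local Power and Optimality}

In model \eqref{plm}, let $\varphi_u(\omega)=\sum_v\Cov\{u(0),u(v)\}e^{iv\cdot\omega}$, and define $\varphi_\epsilon$ in the same way. Both are continuous under Assumption~\ref{a:mix}. Write $\int$ for the average over $[-\pi,\pi]^d$. When both spectral densities are positive, set
\begin{equation}\label{info}
I_*=\int\frac{\varphi_u}{\varphi_\epsilon}-\Big(\int\frac1{\varphi_\epsilon}\Big)^2\Big/\int\frac1{\varphi_u\varphi_\epsilon}.
\end{equation}
By the Cauchy--Schwarz inequality, $I_*\ge0$, with equality exactly when $\varphi_u$ is constant.

\begin{theorem}\label{t:power}
Consider an admissible sequence in model \eqref{plm} with $\beta=\tau/\sqrt n$ for a fixed $\tau\in\R$. Suppose that $u$ and $\epsilon$ have fixed laws with positive spectral densities, and that $\varphi_u$ is not constant.
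\begin{enumerate}
\item[(a)] There are numbers $J_n\le I_*$, not depending on $\tau$, such that $\liminf_nJ_n>0$ and
\[
T-\tau\sqrt{J_n}\overset d\to\mathcal N(0,1).
\]
Here $f$, $g$ and the law of $z$ may vary with $n$.
\item[(b)] Suppose also that $f$, $g$ and the law of $z$ are fixed, and that the $L^2$ distance from $f$ to $\cS_n$ tends to zero. Then $J_n\to I_*$, and the power of the one-sided test tends to $\Phi(\tau\sqrt{I_*}-t_\alpha)$.
\end{enumerate}
\end{theorem}

For the spaces in Proposition~\ref{p:suff}, the approximation condition in (b) holds for every square-integrable $f$, because the cubes shrink and exhaust the support of $z(0)$. Taking $\tau=0$ in (a) shows that the test is asymptotically exact in this model.

\begin{theorem}\label{t:bound}
Consider an admissible sequence in model \eqref{plm} in which $\beta=\tau/\sqrt n$ with $\tau>0$, and everything else is fixed. Suppose that $u$ and $\epsilon$ are regular Gaussian fields and that $z$ has no ties. Every sequence of tests with worst-case size at most $\alpha\in(0,1)$ satisfies
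\[
\limsup_{n\to\infty}\E\psi_n\le\Phi(\tau\sqrt{I_*}-t_\alpha).
\]
\end{theorem}

The null laws used to prove Theorems~\ref{t:dich}(b) and~\ref{t:bound} have the same law of $z$ as the alternative. Knowing that law therefore does not improve either bound.

\section{Examples}
\label{sec:examples}

\subsection{The Cost of an Unrestricted Trend}

For Gaussian errors, the first term in \eqref{info}, $I_0=\int\varphi_u/\varphi_\epsilon$, is the information in the generalized least squares regression of $y-\E(y\mid z)$ on $x-\E(x\mid z)$. The second term is the exact cost of leaving the trends unrestricted. If $\epsilon$ is white, then
\[
\frac{I_*}{I_0}=1-\frac{(\int\varphi_u^{-1})^{-1}}{\operatorname{var}u(0)}.
\]
By Kolmogorov's interpolation formula, the numerator on the right is the error variance in kriging $u(0)$ from all other sites. On $\mathbb Z^2$ with correlation $\rho^{|v_1|+|v_2|}$, the ratio is $1-\{(1-\rho^2)/(1+\rho^2)\}^2$. It equals $0.64$ at $\rho=0.5$ and about $0.99$ at $\rho=0.9$.

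\subsection{Tests That Use the Unshifted Statistic}

Let $z$ be as in Proposition~\ref{p:suff}. Let $y=x+\epsilon$, where $x$ and $\epsilon$ are standard Gaussian white noises, independent of each other and of $z$. Consider the variance-corrected covariance test of \citet{Wi}, with fixed nonzero shifts, which rejects when the unshifted statistic is the largest. Use any regression method that is consistent under this law, in the sense that its fitted values tend to zero in empirical mean square.

The unshifted covariance then tends to one and the shifted covariances tend to zero, so the power tends to one. By Theorem~\ref{t:dich}(b), the worst-case size of the test is one. The same holds for any test that is consistent against this alternative. This does not contradict the theorem of \citet{Wi}, which assumes independent fields. Those authors also ask for a data-driven choice of their parameter $\theta$, which trades size against power. In its Gaussian setting, Theorem~\ref{t:bound} limits what any such choice can achieve.

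\subsection{Randomly Sampled Sites}

Suppose that the data are recorded only where $o(s)=1$. Let $o$ be a stationary binary field with a fixed law, independent of $\zeta$, that satisfies the mixing bound and has $\PP\{o(0)=1\}>0$. Replace $(y,x,z)$ by $(oy,ox,(o,oz))$, and add one cell for the unobserved sites. This preserves \eqref{model}, $H_0$ and Assumption~\ref{a:mix}. Averaging $h$ over the law of $o(v)$ given $o(0)=1$ shows that \eqref{approx} is also preserved. Theorem~\ref{t:level} therefore covers such irregularly sampled rasters.

\subsection{The Need for a Condition on the Nuisance Field}

Assumption~\ref{a:sieve} cannot simply be dropped. Let $x=u$ and $y=u+\epsilon$, where $u$ and $\epsilon$ are independent regular Gaussian fields with standard normal marginals. Let $\ell(s)$ be independent uniform labels in $\{0,\dots,n^3-1\}$. Given numbers $H_j\in[0,1)$, put
\[
z(s)=n^{-3}\big[\ell(s)+\{\Phi(u(s))+H_{\ell(s)}\bmod1\}\big].
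\]
Then $x(s)$ is a function of $z(s)$, so $H_0$ holds, as does Assumption~\ref{a:mix}. Now draw the $H_j$ independently and uniformly. The labels in $\W$ are distinct with probability at least $1-1/n$. The mixture is therefore within $1/n$ in total variation of the alternative in which $z$ is uniform white noise independent of $(u,\epsilon)$. A test valid for all these null laws has no power against that alternative, even when $u$ is autocorrelated.

\section{Discussion}
\label{sec:disc}

Under Assumptions~\ref{a:window}--\ref{a:sieve}, an autocorrelated covariate can be tested with no smoothness condition on either regression function. In the Gaussian partially linear model, the resulting loss of information is known exactly, and it can be small.

The sitewise form of \eqref{model} is a real restriction. If the response depends directly on nuisance covariates at other sites, \eqref{lagnull} can fail and the test can reject. The results are asymptotic, and we have not studied finite-sample behavior. The separate fits within classes were chosen for the proof and will require large samples. We do not know whether the exponent $p/2$ in Proposition~\ref{p:suff}(b) is the smallest possible, or what the power envelope is for non-Gaussian errors.

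\clearpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs of the Main Theoretical Results}

\subsection{Preliminary Lemmas}

Throughout, the sequence of laws is admissible. Constants may change from line to line, and they are uniform over sites, classes, cells and shifts.

A random variable $X$ is \emph{moderate} if $\PP(|X|>n^\kappa)=O(n^{-A})$ for all $\kappa,A>0$. It is \emph{negligible} if $\PP(|X|>n^{-\kappa})=O(n^{-\kappa})$ for some $\kappa>0$. A maximum of $n$ variables with bounded moments of all orders is moderate. A negligible variable stays negligible when multiplied by a moderate variable, or by one with second moment $n^{o(1)}$. A sum of $n^{o(1)}$ negligible variables is negligible.

A real field $\eta$ is \emph{local} if $\eta(s)$ is the same function of $\{\zeta(s+t):|t|\le m\}$ at every $s$, and each moment of $\eta(0)$ is bounded in $n$. For local $\eta$, write $\widehat\eta\approx\eta$ if $\max_s|\widehat\eta(s)-\eta(s)|$ is moderate and $N^{-1}\|\widehat\eta-\eta\|^2$ is negligible. If $\widehat\eta\approx\eta$ and $\widehat\eta'\approx\eta'$, then $\widehat\eta\widehat\eta'\approx\eta\eta'$.

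We use two consequences of Assumption~\ref{a:mix}. First, consider subsets of $\W$ at mutual distance at least $b^{3/4}$. By induction, the joint law of the restrictions of $\zeta$ to these sets is within
\begin{equation}\label{couple}
Cn^Ce^{-cb^{3/4}}=O(n^{-A})\qquad\text{for every }A
\end{equation}
of the product law in total variation. Second, Davydov's inequality \citep{Doukhan} gives $|\Cov(X,Y)|\le8\delta^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$ when the law of $(X,Y)$ is within $\delta$ of the product law. Thus, for local fields,
\begin{equation}\label{covsum}
\sum_t(1+|t|)\,|\Cov\{\eta(0),\eta'(t)\}|\le Cm^C.
\end{equation}
In particular, if $\widehat\eta\approx\eta$, then $N^{-1}\sum_s\widehat\eta(s)-\E\eta(0)$ is negligible.

For local $\eta$, let $\Pi\eta\in\cS_n$ be the population least squares fit of $\eta(0)$ on $z(0)$, and put $\eta^*(s)=\eta(s)-(\Pi\eta)\{z(s)\}$.

\begin{lemma}\label{l:fit}
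If $\eta$ is local, then $\eta^*$ is local and $M\eta=\eta^*-P\eta^*\approx\eta^*$.
\end{lemma}

\begin{proof}
Let $\mathbf p_Q$ be the vector of basis functions on $Q$, and let $\E_Q$ denote expectation given $z(0)\in Q$. On $Q$ we have $\Pi\eta=\mathbf p_Q^\top\E_Q[\mathbf p_Q\{z(0)\}\eta(0)]$, so $|\Pi\eta|\le C\E_Q|\eta(0)|$. Jensen's inequality shows that $\eta^*$ is local. The identity for $M\eta$ holds because $M$ annihilates $(\Pi\eta)(z)$.

Fix a class. The $m$-neighborhoods of its sites are at least $b-2m\ge b^{3/4}$ apart. By \eqref{couple}, we may treat the pairs $(z(s),\eta^*(s))$ in the class as independent. Condition on the cells that contain the $z(s)$, and consider a stratum with $k\ge1$ sites in the cell $Q$. Let $X$ be the squared norm of $P\eta^*$ on this stratum.

By Hoeffding's inequality, the matrix $k^{-1}\sum\mathbf p_Q\mathbf p_Q^\top$ is at least $I/2$ outside an event of probability $Ce^{-ck}$. Off that event, $X\le2k^{-1}|\sum\mathbf p_Q\eta^*|^2$, and the summands are independent and centered. On that event, $X\le\sum(\eta^*)^2$. The Marcinkiewicz--Zygmund and Cauchy--Schwarz inequalities give, for every integer $q\ge1$,
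\[
\E(X^q\mid\text{cells})\le C_q\E_Q|\eta^*(0)|^{2q}+Ck^qe^{-ck/2}\{\E_Q|\eta^*(0)|^{4q}\}^{1/2}
\le C_q\{\E_Q|\eta^*(0)|^{4q}\}^{1/2}.
\]
Each nonempty stratum contains a site, so the sum of $X^q$ over the strata of the class has expectation at most $C_qn$. Hence the largest $X$ is moderate, and this remains true over all $b^d$ classes. There are at most $Cb^dn^{1-c}$ strata. Therefore $\max_s|P\eta^*(s)|$ is moderate and $N^{-1}\|P\eta^*\|^2$ is negligible.
\end{proof}

The next lemma is the step at which the shift replaces smoothness. It does not require $\Pi\eta$ to be close to the regression of $\eta(0)$ on $z(0)$.

\begin{lemma}\label{l:shift}
Let $v\in\Lambda$, and suppose that $h_v(s)=h\{\xi(s+v)\}$ is local. Put $\mu\{z(s)\}=\E\{h_v(s)\mid z(s)\}$ and $w(s)=h_v(s)-\mu\{z(s)\}$.
\begin{enumerate}
\item[(i)] $Mh_v\approx w$.
\item[(ii)] Suppose that $H_0$ holds and that $\eta(s)=k\{y(s),z(s)\}$ is local. Then $\E\eta^*(0)w(0)=0$, and $N^{-1/2}\{\langle M\eta,Mh_v\rangle-\langle\eta^*,w\rangle\}$ is negligible.
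\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{approx}, $\E\|M\mu(z)\|^2\le\inf_{\pi\in\cS_n}\E\|\mu(z)-\pi(z)\|^2\le Cn^{-2c}$. So $\|M\mu(z)\|$ is negligible. The field $w$ is local and $\Pi w=0$, so $Mw\approx w$ by Lemma~\ref{l:fit}. This proves (i).

Under $H_0$, \eqref{lagnull} gives $\E\{w(0)\mid y(0),z(0)\}=0$, and hence $\E\eta^*(0)w(0)=0$. Since $M$ is an orthogonal projection,
\[
\langle M\eta,Mh_v\rangle-\langle\eta^*,w\rangle=\langle\eta,M\mu(z)\rangle-\langle P\eta^*,w\rangle.
\]
After division by $\sqrt N$, the first term on the right is at most $\max_s|\eta(s)|\,\|M\mu(z)\|$ in absolute value, which is negligible.

Split the second term by classes. In one class, \eqref{couple} lets us treat the triples $(y(s),z(s),w(s))$ as independent. Condition on the values of $(y,z)$ in the class. They determine $P\eta^*$ on the class, while the $w(s)$ remain independent and centered. The contribution of the class to $N^{-1/2}\langle P\eta^*,w\rangle$ therefore has conditional second moment at most
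\[
\max_{s\in\text{class}}\E\{w(s)^2\mid y(s),z(s)\}\cdot\frac1N\sum_{s\in\text{class}}\{P\eta^*(s)\}^2.
\]
The first factor is moderate, and the second is negligible by Lemma~\ref{l:fit}. By Chebyshev's inequality the contribution is negligible. There are only $b^d=n^{o(1)}$ classes, so (ii) follows.
\end{proof}

\begin{lemma}\label{l:clt}
Let $\mathbf L(s)\in\R^\Lambda$ have centered local coordinates. Put $\Sigma=\sum_t\E\mathbf L(0)\mathbf L(t)^\top$ and $\mathbf L_B=\sum_{s\in B}\mathbf L(s)$.
\begin{enumerate}
\item[(i)] For every $A$, $N^{-1}\sum_B\mathbf L_B\mathbf L_B^\top-\Sigma=O_p(m^{-A})$ in operator norm.
\item[(ii)] If $\mathbf a$ is deterministic, $|\mathbf a|\le Cm^C$ and $\mathbf a^\top\Sigma\mathbf a\to\sigma^2<\infty$, then $N^{-1/2}\sum_s\mathbf a^\top\mathbf L(s)\overset d\to\mathcal N(0,\sigma^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{covsum}, each entry of the estimator in (i) has bias $O(m^C/b)$. The entries of $\mathbf L_B\mathbf L_B^\top$ have $L^4$ norm $O(b^{2d})$ and depend only on the $m$-neighborhood of $B$. Davydov's inequality therefore bounds the variance of each entry of the estimator by $Cb^C/N$. Part (i) follows from \eqref{tuning} and $|\Lambda|\le(2m+1)^d$.

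For (ii), remove from each block the sites within distance $b^{3/4}+m$ of its complement. These form a fraction $O(b^{-1/4})$ of $\W^\circ$. By \eqref{covsum}, their contribution has variance $O(m^Cb^{-1/4})=o(1)$. By \eqref{couple}, the sums over the trimmed blocks may be treated as independent. After normalization their variances add up to $\mathbf a^\top\Sigma\mathbf a+O(m^Cb^{-1/4})$, and their fourth moments add up to $O(b^C/N)$. Lyapunov's theorem gives the claim if $\sigma>0$, and Chebyshev's inequality gives it if $\sigma=0$.
\end{proof}

The last lemma shows that a uniformly valid test must tolerate an unobserved white confounder.

\begin{lemma}\label{l:hide}
Let $z,U,V,\chi$ be independent, where $\chi$ is standard Gaussian white noise and $z$ has a fixed law with no ties. Let
\[
x(s)=G_n\{z(s),U(s),\chi(s)\},\qquad y(s)=F_n\{z(s),V(s),\chi(s)\}.
\]
Suppose that the conditions in Assumptions~\ref{a:window}--\ref{a:sieve} hold for $(z,U,V)$ and for the moments of $x$ and $y$. Then, for every sequence of tests, $\limsup_n\E\psi_n$ is at most its worst-case size.
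\end{lemma}

\begin{proof}
Choose a grid of cubes in $\R^p$ so fine that, with probability at least $1-1/n$, the values $z(s)$, $s\in\W$, lie in different cubes. Let $H$ be a random function that is constant on each cube, with independent standard normal values. For fixed $H$, let $\PP_H$ be the law obtained by replacing $\chi(s)$ with $H\{z(s)\}$. This law has the form \eqref{model} and satisfies $H_0$. When the cubes are distinct, the variables $H\{z(s)\}$ are independent standard normals given $(z,U,V)$. So on $\W$, the average of $\PP_H$ over $H$ is within $1/n$ of the given law in total variation.

At a single site the two laws agree exactly. Hence the average over $H$ of $\E_H(|x(0)|^q+|y(0)|^q)$ is at most $C_q$. Fix $\delta>0$. By Markov's inequality, the set $\mathcal H_n$ of those $H$ for which this moment is at most $2^qC_q/\delta$ for every integer $q\ge1$ has probability at least $1-\delta$. Thus
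\[
\E\psi_n\le n^{-1}+\delta+\sup_{H\in\mathcal H_n}\E_H\psi_n.
\]
Every sequence $\PP_{H_n}$ with $H_n\in\mathcal H_n$ is admissible. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:suff}}

For a regular Gaussian field, the covariance matrix on any finite set is at least $cI$. The canonical correlations $\rho_i$ between its restrictions to $A$ and $A'$ therefore satisfy $\sum_i\rho_i^2\le C|A||A'|e^{-c\operatorname{dist}(A,A')}$. The Kullback--Leibler divergence of the joint law from the product law is $-\frac12\sum_i\log(1-\rho_i^2)$. If $\sum_i\rho_i^2\le1/2$, this is at most $\sum_i\rho_i^2$, and Pinsker's inequality gives the mixing bound. Otherwise the bound is trivial.

In both cases the number of cells is $O(n^{ap}\log^pn)$, with $ap<1$. On each cube, the density of $z(0)$ varies by a bounded factor. All norms on polynomials of a fixed degree on the unit cube are equivalent, so the orthonormal bases are uniformly bounded. It remains to approximate $\mu(t)=\E[h\{\xi(v)\}\mid z(0)=t]$. If $U$ is independent of $z$, we integrate it out and take $h$ to be a function of $z(v)$.

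In case (a), regularity bounds the canonical correlations between $z(0)$ and the argument of $h$ by some $\rho<1$, uniformly in $v\ne0$. Standardize $z(0)$, and let $\mu_j$ be the component of $\mu$ of Hermite degree $j$. In canonical coordinates, conditioning a Hermite polynomial of degree $j$ on the argument of $h$ multiplies it by a product of $j$ canonical correlations (Mehler's formula). Consequently,
\[
\|\mu_j\|_{L^2}^2=\E[\mu_j\{z(0)\}h]\le\rho^j\|\mu_j\|_{L^2}\|h\|_{L^2},
\qquad
\|\nabla^r\mu\|_{L^2}^2\le\sum_jj^r\|\mu_j\|_{L^2}^2\le C.
\]
The Bramble--Hilbert lemma \citep{BS} states that on a cube $Q$ of side $\delta$ there is a polynomial $\pi$ of degree less than $r$ with $\int_Q(\mu-\pi)^2\,dt\le C\delta^{2r}\int_Q|\nabla^r\mu|^2\,dt$. As the density varies by a bounded factor on $Q$, the same holds for the law of $z(0)$. Summing over the cubes gives an $L^2$ error $O(n^{-ar})$. On the remaining cell $Q_0$, the zero function has error at most $\|h\|_{L^4}\PP\{z(0)\in Q_0\}^{1/4}$, which decays faster than any power of $n$.

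In case (b), $\mu$ has H\"older norm of order $r$ at most $C\int_{[0,1]^p}|h|\,dt\le C$. Taylor's theorem gives a uniform error $O(n^{-ar})$. Since $ar>1/2$, \eqref{approx} follows in both cases.\qed

\subsection{Proof of Theorem~\ref{t:level}}

Define $\bar g=\sum_j\bar g_j1_{R_j}$ by replacing the sample means in \eqref{ghat} with expectations. The denominators are at least $m^{-3p}$, so each $\widehat g_j-\bar g_j$ is negligible. Also $|\bar g_j|\le\E\{|x(0)|\mid z(0)\in R_j\}$, so $h=x-\bar g(z)$ has bounded moments. Let $w_v$ be the field $w$ of Lemma~\ref{l:shift} for this $h$ and the shift $v$. Put
\[
\mathbf L(s)=y^*(s)\mathbf w(s),\qquad
\Sigma=\sum_t\E\mathbf L(0)\mathbf L(t)^\top,\qquad
\bm\gamma=\E x^*(0)\mathbf w(0)=\E x(0)\mathbf w(0).
\]
Under $H_0$, the coordinates of $\mathbf L$ are centered and local.

We have $\widetilde x=h+\sum_j(\bar g_j-\widehat g_j)1_{R_j}(z)$, with $n^{o(1)}$ terms in the sum. Apply Lemma~\ref{l:shift} to $h$ and to each $1_{R_j}(z)$. For an indicator, the leading term $N^{-1/2}\langle y^*,w\rangle$ has second moment $O(m^C)$ by \eqref{covsum}, and its coefficient is negligible. Hence $\widehat w_v\approx w_v$, and $\mathbf S-N^{-1/2}\sum_s\mathbf L(s)$ is negligible. By Lemma~\ref{l:fit}, $(Mx)\widehat w_v\approx x^*w_v$, so $\widehat{\bm\gamma}-\bm\gamma$ is negligible. Likewise $e\widehat w_v\approx y^*w_v$, so
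\[
\frac1N\sum_B|\widehat{\mathbf L}_B-\mathbf L_B|^2\le\frac{b^d}N\sum_s|e(s)\widehat{\mathbf w}(s)-\mathbf L(s)|^2
\]
is negligible. Lemma~\ref{l:clt}(i) and the Cauchy--Schwarz inequality now give $\widehat\Sigma-\Sigma=O_p(m^{-A})$ for every $A$.

The inverse in \eqref{T} has norm at most $m$, and the denominator is at least $m^{-1/2}$. Moreover, $|\bm\gamma|+|\mathbf S|=O_p(m^C)$. It follows that
\begin{equation}\label{expand}
T=\frac1{\sqrt N}\sum_s\mathbf a^\top\mathbf L(s)+o_p(1),\qquad
\mathbf a=\frac{(\Sigma+I/m)^{-1}\bm\gamma}{(J_n+1/m)^{1/2}},\qquad
J_n=\bm\gamma^\top(\Sigma+I/m)^{-1}\bm\gamma.
\end{equation}
We have $\mathbf a^\top\Sigma\mathbf a\le J_n/(J_n+1/m)\le1$. By Lemma~\ref{l:clt}(ii), every subsequence has a further subsequence along which $T\overset d\to\mathcal N(0,\sigma^2)$ for some $\sigma\le1$. So $\PP(T>t_\alpha)$ and $\PP(|T|>t_{\alpha/2})$ have upper limits at most $\alpha$.

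Finally, apply Lemma~\ref{l:shift}(ii) and \eqref{covsum} to each of the $m$ terms in \eqref{D}. This gives $D=O_p(m^C)=o_p(b)$, so $\PP(D>b)\to0$.\qed

\subsection{Proof of Theorem~\ref{t:dich}}

We may standardize $U$. For (a), choose $v\ne0$ with $\rho=\E U(0)U(v)\ne0$. We first show that
\begin{equation}\label{lagci}
y(0)\indep(x(v),z(v))\mid z(0)
\end{equation}
is false. This is a completeness argument, as in nonparametric instrumental regression \citep{NP}.

Suppose that \eqref{lagci} holds. Since $G(t,\cdot)$ is strictly increasing, $U(v)$ is a measurable function of $(x(v),z(v))$. Hence $y(0)\indep U(v)\mid z(0)$. For bounded measurable $k$, expand in Hermite polynomials:
\[
\E[k\{y(0)\}\mid\xi]=\sum_{j\ge0}K_j\{z(0)\}\operatorname{He}_j\{U(0)\}.
\]
Because $U$ is independent of $z$, Mehler's formula gives
\[
\E[k\{y(0)\}\mid z(0),U(v)]=\sum_{j\ge0}\rho^jK_j\{z(0)\}\operatorname{He}_j\{U(v)\}.
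\]
The left side is a function of $z(0)$ alone, so $K_j=0$ almost surely for $j\ge1$. Then $\E[k\{y(0)\}\mid\xi]$ is a function of $z(0)$ for every $k$. This implies $H_0$, a contradiction.

Fourier transforms at rational frequencies determine finite signed measures, and hence conditional laws. As \eqref{lagci} fails, there is therefore an index $j$ with $v_j=v$ such that
\[
\Delta=\E[k_j\{y(0),z(0)\}w(0)]\ne0,
\]
where $w$ is the field of Lemma~\ref{l:shift} for $h_j(x,z)$ and $v$. Put $\eta=k_j(y,z)$. Since $\E\{w(0)\mid z(0)\}=0$, we have $\E\eta^*(0)w(0)=\Delta$ for every $n$. Lemmas~\ref{l:fit} and~\ref{l:shift}(i) do not require $H_0$. They show that the $j$th inner product in \eqref{D}, divided by $N$, tends to $\Delta$ in probability. Hence $D\ge\sqrt N\{|\Delta|+o_p(1)\}$, and $\PP(D>b)\to1$.

For (b), $U$ is Gaussian white noise. Apply Lemma~\ref{l:hide} with this field in the role of $\chi$, taking $x=G(z,\chi)$ and $y=F\{z,G(z,\chi),V\}$.\qed

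\subsection{Proof of Theorem~\ref{t:power}}

The response $y_0=y-\beta x=f(z)+\epsilon$ satisfies $H_0$ and has bounded moments. Define $\mathbf L$, $\Sigma$, $\bm\gamma$, $\mathbf a$ and $J_n$ from $y_0$ as in the proof of Theorem~\ref{t:level}. Replacing $y_0$ by $y$ adds exactly $\beta\sqrt N\,\widehat{\bm\gamma}$ to $\mathbf S$. We still have $My=My_0+\beta Mx\approx y_0^*$, so the bound on $\widehat\Sigma-\Sigma$ is unchanged. Thus \eqref{expand} becomes
\begin{equation}\label{expand2}
T=\frac1{\sqrt N}\sum_s\mathbf a^\top\mathbf L(s)+\tau\sqrt{\frac Nn}\,\frac{J_n}{(J_n+1/m)^{1/2}}+o_p(1),
\end{equation}
where $N/n\to1$ by Assumption~\ref{a:window}.

Let $f^\perp=f-\Pi y_0$ and $g^\perp=g-\bar g$. Note that $\Pi y_0$ is the $L^2$ projection of $f$ on $\cS_n$. Then $y_0^*(s)=\epsilon(s)+f^\perp\{z(s)\}$ and
\[
w_v(s)=u(s+v)+r_v(s),\qquad
r_v(s)=g^\perp\{z(s+v)\}-\E[g^\perp\{z(s+v)\}\mid z(s)].
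\]
The variable $w_v(0)$ is orthogonal to all functions of $z(0)$, and $r_v$ is independent of $u$. Therefore $\gamma_v=\E u(0)u(v)$, whatever $g$ is. Next,
\[
L_v(s)=\epsilon(s)u(s+v)+L_v'(s),\qquad
L_v'(s)=\epsilon(s)r_v(s)+f^\perp\{z(s)\}\{u(s+v)+r_v(s)\}.
\]
Each term of $L'_v$ lacks either $\epsilon$ or $u$, so it is uncorrelated with every product $\epsilon(t)u(t')$. Hence $\Sigma=\Sigma^0+\Sigma'$, where $\Sigma'$ is the long-run covariance matrix of $\mathbf L'$ and is positive semidefinite. For $\mathbf c\in\R^\Lambda$ and $A_{\mathbf c}(\omega)=\sum_vc_ve^{iv\cdot\omega}$,
\[
\mathbf c^\top\Sigma^0\mathbf c=\int|A_{\mathbf c}|^2\varphi_u\varphi_\epsilon,\qquad
\mathbf c^\top\bm\gamma=\int A_{\mathbf c}\varphi_u,\qquad
\int A_{\mathbf c}=0.
\]
The last identity holds because $0\notin\Lambda$. Define
\begin{equation}\label{nu}
\nu=\frac{\int\varphi_\epsilon^{-1}}{\int(\varphi_u\varphi_\epsilon)^{-1}},\qquad
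A_*=\frac{\varphi_u-\nu}{\varphi_u\varphi_\epsilon},
\qquad\text{so that}\qquad
\int A_*=0,\qquad \int\frac{(\varphi_u-\nu)^2}{\varphi_u\varphi_\epsilon}=I_*.
\end{equation}
We have $J_n=\max_{\mathbf c}\{2\mathbf c^\top\bm\gamma-\mathbf c^\top(\Sigma+I/m)\mathbf c\}$. Completing the square gives
\begin{equation}\label{variational}
J_n=I_*-\min_{\mathbf c\in\R^\Lambda}\Big\{\int|A_{\mathbf c}-A_*|^2\varphi_u\varphi_\epsilon+\mathbf c^\top\Sigma'\mathbf c+|\mathbf c|^2/m\Big\}.
\end{equation}
In particular, $J_n\le I_*$.

Fix $v\ne0$ with $\gamma_v\ne0$. The variable $L_v(0)$ depends only on $\zeta(0)$ and $\zeta(v)$, so Davydov's inequality bounds $\Sigma_{vv}$ uniformly in $n$. Restricting the maximum to this coordinate gives $J_n\ge\gamma_v^2/(\Sigma_{vv}+1)$ for large $n$. Hence $\liminf J_n>0$. With $\lambda=\min\varphi_u\varphi_\epsilon>0$ we have $\Sigma\succeq\lambda I$, and so
\[
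1\ge\mathbf a^\top\Sigma\mathbf a\ge\frac{\lambda}{\lambda+1/m}\cdot\frac{J_n}{J_n+1/m}\to1.
\]
Part (a) follows from \eqref{expand2} and Lemma~\ref{l:clt}(ii).

In part (b), $f^\perp\to0$ in $L^2$ by hypothesis. The map $g\mapsto\bar g$ is a linear contraction on $L^2$ of the law of $z(0)$. If $g$ is continuous with compact support, then $\bar g\to g$ in $L^2$. Indeed, the cubes shrink, and the term $m^{-3p}$ adds a squared error of at most $\|g\|_\infty^2(2m^2)^pm^{-3p}$. By density, $g^\perp\to0$ in $L^2$ for every square-integrable $g$.

The variables $f(z)=\E(y_0\mid z)$ and $g(z)=\E(x\mid z)$ have moments of all orders, and the moments of $f^\perp(z)$ and $g^\perp(z)$ are bounded. By interpolation, $L_v'(0)\to0$ in $L^4$ for each fixed $v$. Davydov's inequality then gives $\Sigma'_{vv'}\to0$ for fixed $v,v'$.

The function $A_*$ is real, even and has mean zero. Its Fourier partial sums thus have the form $A_{\mathbf c}$, with $\mathbf c$ real and supported on finitely many nonzero shifts. Insert one such $\mathbf c$ in \eqref{variational}, let $n\to\infty$, and then let the order of the partial sum grow. This shows that $J_n\to I_*$.\qed

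\subsection{Proof of Theorem~\ref{t:bound}}

Take $\nu>0$ from \eqref{nu}. Let $u'$ and $\epsilon'$ be centered Gaussian fields with spectral densities $\varphi_u-\beta\nu$ and $\varphi_\epsilon+\beta^2\varphi_u-\beta\nu$. For large $n$ they are regular, with constants that do not depend on $n$. Let $\chi$ be standard Gaussian white noise, and take $z,u',\epsilon',\chi$ independent. Let $\mathbb Q_n$ be the law of the data when
\[
x=g(z)+u'+\sqrt{\beta\nu}\,\chi,\qquad
y=f(z)+\beta g(z)+\epsilon'+\sqrt{\beta\nu}\,\chi.
\]
Independent fields that each satisfy the mixing bound also satisfy it jointly. By Proposition~\ref{p:suff} and Lemma~\ref{l:hide}, $\limsup_n\E_{\mathbb Q_n}\psi_n\le\alpha$.

Let $\PP_n$ be the law of the data under the alternative. The field $z$ has the same law under $\PP_n$ and $\mathbb Q_n$. Under both, the vector $(x-g(z),\,y-f(z)-\beta g(z))$ on $\W$ is centered Gaussian and independent of $z$. Let $\mathbf C_u$ and $\mathbf C_\epsilon$ be the covariance matrices of $u$ and $\epsilon$ on $\W$. The covariance matrices of this vector under $\mathbb Q_n$ and $\PP_n$ are, respectively,
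\[
\Omega_0=\begin{pmatrix}\mathbf C_u&\beta\nu I\\ \beta\nu I&\mathbf C_\epsilon+\beta^2\mathbf C_u\end{pmatrix},\qquad
\Omega_1=\Omega_0+\beta\begin{pmatrix}0&\mathbf K\\ \mathbf K&0\end{pmatrix},\qquad
\mathbf K=\mathbf C_u-\nu I.
\]
Let $\delta_1,\dots,\delta_{2n}$ be the eigenvalues of $\Omega_0^{-1/2}(\Omega_1-\Omega_0)\Omega_0^{-1/2}$. The spectra of $\mathbf C_u$ and $\mathbf C_\epsilon$ lie in a fixed compact subset of $(0,\infty)$. Therefore $\max_i|\delta_i|=O(n^{-1/2})$, and
\[
\sum_i\delta_i^2=\frac{2\tau^2}n\tr(\mathbf C_u^{-1}\mathbf K\mathbf C_\epsilon^{-1}\mathbf K)+O(n^{-1/2})
\longrightarrow2\tau^2\int\frac{(\varphi_u-\nu)^2}{\varphi_u\varphi_\epsilon}=2\tau^2I_*.
\]
To justify the limit, approximate the two inverses in operator norm by polynomials in $\mathbf C_u$ and $\mathbf C_\epsilon$. Then approximate the spectral densities uniformly by trigonometric polynomials. In a product of the resulting banded matrices, every diagonal entry beyond a fixed distance from the boundary equals the integral of the product of the symbols. By Assumption~\ref{a:window}, the remaining entries number $o(n)$.

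Under $\mathbb Q_n$ there are independent standard normal variables $X_i$ such that
\[
\log\frac{d\PP_n}{d\mathbb Q_n}=\frac12\sum_{i=1}^{2n}\Big\{\frac{\delta_i}{1+\delta_i}X_i^2-\log(1+\delta_i)\Big\}.
\]
The mean tends to $-\tau^2I_*/2$ and the variance tends to $\tau^2I_*$. If $I_*=0$, the total variation distance between $\PP_n$ and $\mathbb Q_n$ tends to zero, and the claim follows. If $I_*>0$, Lyapunov's theorem gives the limit $\mathcal N(-\tau^2I_*/2,\tau^2I_*)$. By Le Cam's third lemma \citep{vdV}, the limit under $\PP_n$ is $\mathcal N(\tau^2I_*/2,\tau^2I_*)$. For $\alpha'\in(\alpha,1)$, the Neyman--Pearson test of $\mathbb Q_n$ against $\PP_n$ at level $\alpha'$ thus has limiting power $\Phi(\tau\sqrt{I_*}-t_{\alpha'})$. For large $n$ it is at least as powerful as $\psi_n$. Letting $\alpha'\downarrow\alpha$ completes the proof.\qed

\begin{thebibliography}{99}\small

\bibitem[Besag(1974)]{Besag} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36, 192--236.

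\bibitem[Bierens(1982)]{Bierens} Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.

\bibitem[Brenner and Scott(2008)]{BS} Brenner, S. C. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer.

\bibitem[Cand\`es et~al.(2018)]{Candes} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80, 551--577.

\bibitem[Carlstein(1986)]{Carlstein} Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. \emph{Ann. Statist.} 14, 1171--1179.

\bibitem[Chen et~al.(2026)]{Chen} Chen, D., Hore, R. and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

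\bibitem[Donald and Newey(1994)]{DN} Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 30--40.

\bibitem[Doukhan(1994)]{Doukhan} Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.

\bibitem[Dvo\v r\'ak and Mrkvi\v cka(2024)]{DM} Dvo\v r\'ak, J. and Mrkvi\v cka, T. (2024). Nonparametric testing of the covariate significance for spatial point patterns under the presence of nuisance covariates. \emph{J. Comput. Graph. Statist.} 33.

\bibitem[Griliches and Hausman(1986)]{GH} Griliches, Z. and Hausman, J. A. (1986). Errors in variables in panel data. \emph{J. Econometrics} 31, 93--118.

\bibitem[Hansen(1982)]{Hansen} Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.

\bibitem[Harris(2020)]{Harris} Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

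\bibitem[Kelejian and Prucha(1998)]{KP} Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. \emph{J. Real Estate Finance Econ.} 17, 99--121.

\bibitem[Kim et~al.(2022)]{Kim} Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Ann. Statist.} 50, 3388--3414.

\bibitem[Lotwick and Silverman(1982)]{LS} Lotwick, H. W. and Silverman, B. W. (1982). Methods for analysing spatial processes of several types of points. \emph{J. R. Stat. Soc. B} 44, 406--413.

\bibitem[Mrkvi\v cka et~al.(2021)]{Mrk} Mrkvi\v cka, T., Dvo\v r\'ak, J., Gonz\'alez, J. A. and Mateu, J. (2021). Revisiting the random shift approach for testing in spatial statistics. \emph{Spatial Statistics} 42, 100430.

\bibitem[Newey and Powell(2003)]{NP} Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71, 1565--1578.

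\bibitem[Reiers{\o}l(1941)]{Reiersol} Reiers{\o}l, O. (1941). Confluence analysis by means of lag moments and other methods of confluence analysis. \emph{Econometrica} 9, 1--24.

\bibitem[Ritov and Bickel(1990)]{RB} Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.

\bibitem[Robinson(1988)]{Robinson} Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.

\bibitem[Shah and Peters(2020)]{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

\bibitem[Shi and Shah(2026)]{ShiShah} Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

\bibitem[van~der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

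\bibitem[Wi et~al.(2026)]{Wi} Wi, K., Kim, H., Mrkvi\v cka, T., Mateu, J. and Park, J. (2026). Robust nonparametric testing approaches for spatial regression. arXiv:2604.27569.

\bibitem[Wieck-Sosa et~al.(2025)]{WS} Wieck-Sosa, M., Haddad, M. F. C. and Ramdas, A. (2025). The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.

\end{thebibliography}
\end{document}
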